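\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\newcounter{claim}
\newenvironment{claim}
{\refstepcounter{claim} \begin{trivlist} \item[] {\bf Claim~\theclaim.}\space \itshape}
{\end{trivlist}}
\newenvironment{cpf}
{\begin{trivlist} \item[] {\em Proof of claim. }}
{$\hfill\diamond$ \end{trivlist}}

\newcommand{\transp}{\mathsf T}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ot}{\operatorname{ot}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Aggregation bounds of packing polyhedra\\ and their order types}
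\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-aggregation bound of a packing polyhedron in $\R^n$ is the maximum of $x_1+\dots+x_n$ over its $k$-aggregation closure. Del Pia, Gijswijt, Linderoth and Zhu proved that integer packing sets are well-quasi-ordered. We deduce that, for fixed $n$ and $k$, the finite $k$-aggregation bounds form a well-ordered set of order type at most $\omega^{n^2-n+1}$. Our main result is a construction showing that this exponent is asymptotically optimal: for $2\le k\le 2^{o(n)}$, the order type is $\omega^{(1-o(1))n^2}$.

For a single aggregated row the estimate can be improved, and we determine by how much. If $k=1$ and $n\ge3$, the order type is exactly $\omega^{n+1}$. Consequently, one-row bounds need at least $(1-o(1))n^2$ variables to reproduce all the two-row bounds in $n$ variables.
\end{abstract}

\section{Introduction}
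\label{sec:intro}

A set $V$ of real numbers is \emph{well-ordered} if it contains no infinite strictly decreasing sequence. It is then order isomorphic to a unique ordinal, its \emph{order type} $\ot(V)$. The order type records how deeply the limit points of $V$ are nested. For instance, the positive integers have type $\omega$, and the numbers $L-1/M$, with $L$ and $M$ positive integers, have type $\omega^2$.

Ordinals of this kind give a quantitative form to finiteness theorems. A well-known example comes from algebraic geometry, where log canonical thresholds in fixed dimension satisfy a chain condition and their limit points arise from lower dimensions \cite{HMX}. In this paper we use order types to measure how far a finiteness theorem from Integer Optimization can be sharpened.

We write $\N=\{0,1,2,\dots\}$ and $[n]=\{1,\dots,n\}$, and we denote by $\one$ the all-ones vector and by $e_j$ the unit vectors. A \emph{packing polyhedron} is a set $P=\{x\in\R^n_+\mid Ax\le b\}$ with $A$ and $b$ nonnegative. Following Bodur et al.~\cite{BDDMP}, its \emph{$k$-aggregation closure} is
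$$
\A_k(P):=\bigcap_{\lambda^1,\dots,\lambda^k\ge0}\conv\big(\{x\in\N^n\mid (\lambda^j)^\transp Ax\le(\lambda^j)^\transp b,\ \forall j\in[k]\}\big).
$$
We call $v_k(P):=\sup\{\one^\transp x\mid x\in\A_k(P)\}$ the \emph{$k$-aggregation bound} of $P$, and we study the set
$$
V_{n,k}:=\{v_k(P)\mid P\subseteq\R^n \text{ is a packing polyhedron},\ v_k(P)<\infty\}.
$$

An \emph{integer packing set} is a subset of $\N^n$ that is closed downwards in the componentwise order. Del Pia, Gijswijt, Linderoth and Zhu \cite{DGLZ} proved that these sets are well-quasi-ordered by inclusion, and concluded that $\A_k(P)$ is a polyhedron. As we will see, their theorem also implies that $V_{n,k}$ is well-ordered. In contrast, the linear programming bounds of rational packing polytopes take every nonnegative rational value. Our main result is a lower bound on the order type of $V_{n,k}$.

\begin{theorem}
\label{th:lower}
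Let $k\ge2$, and assume that $r:=n-1-2\lceil\log_2n\rceil-\lceil\log_2(k-1)\rceil$ is at least $2$. Then $\ot(V_{n,k})\ge\omega^{r^2-r+1}$.
\end{theorem}

The proof encodes the value of any $r\times r$ matrix game with unit fraction payoffs as a $k$-aggregation bound. The result should be compared with the upper bound that we extract from the well-quasi-ordering theorem.

\begin{theorem}
\label{th:upper}
For all $n,k\ge1$, the set $V_{n,k}$ is well-ordered and $\ot(V_{n,k})\le\omega^{n^2-n+1}$.
\end{theorem}

Like the polyhedrality proof in \cite{DGLZ}, the proof of Theorem~\ref{th:upper} treats $\A_k(P)$ as an arbitrary intersection of convex hulls of integer packing sets. It ignores the fact that all these sets come from one linear system. Theorem~\ref{th:lower} shows that little is lost in this way: the two exponents differ by $O(n\log(nk))$, so both are $(1-o(1))n^2$ when $2\le k\le2^{o(n)}$. Some upper limit on $k$ is necessary.

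\begin{observation}
If $k\ge2^n-1$, then $V_{n,k}=\N$, which has order type $\omega$.
\end{observation}

\begin{proof}
Let $v_k(P)$ be finite, and let $v$ be the maximum of $\one^\transp x$ over $P\cap\N^n$. The system $Ax\le b$, $x\ge0$, $\one^\transp x\ge v+1$ has no integer solution. By Doignon's theorem \cite{Doi}, the same holds for a subsystem of at most $2^n$ inequalities. This subsystem contains the last inequality, because $0\in P$. It thus contains at most $k$ rows of $Ax\le b$, and so $v_k(P)=v$. Every $v\in\N$ is attained by $\{x\in\R^n_+\mid\one^\transp x\le v\}$.
\end{proof}

The assumption $k\ge2$ is necessary as well. For a single row, Theorem~\ref{th:upper} can be improved, and we find the exact answer.

\begin{theorem}
\label{th:one}
For all $n\ge1$ we have $\ot(V_{n,1})\le\omega^{n+1}$. Equality holds for all $n\ge3$.
\end{theorem}

Comparing the exponents in Theorems~\ref{th:lower} and~\ref{th:one} gives a statement that does not mention ordinals.

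\begin{corollary}
Let $n,k,r$ be as in Theorem~\ref{th:lower}. If there is a strictly increasing map from $V_{n,k}$ to $V_{N,1}$, and in particular if $V_{n,k}\subseteq V_{N,1}$, then $N\ge r^2-r$.
\end{corollary}

All our examples are rational polytopes, so the results also hold if $V_{n,k}$ is defined with rational packing polytopes only. We do not determine the exact order type for $2\le k<2^n-1$.

\medskip

To our knowledge, the sets $V_{n,k}$ have not been studied before. The closest earlier results differ from ours as follows.
(i) Polyhedrality of the $k$-aggregation closure was proved in \cite{DGLZ} for packing polyhedra and downsets, independently in \cite{PPP} for rational packing and covering polyhedra, and in \cite{Zhu} for covering sets. These results concern one instance at a time, while we compare all instances of a given dimension.
(ii) Bodur et al.~\cite{BDDMP} measure aggregation closures by approximation factors and by rank, and they do not consider which values the bounds can take.
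(iii) In the language of monomial ideals, the well-quasi-ordering of integer packing sets is due to Maclagan \cite{Mac}, and Aschenbrenner and Pong \cite{AP} study ordinal invariants of this order. These invariants involve neither an objective function nor aggregation.

We borrow two devices from the theory of cutting planes. The functions $h_\tau$ in Section~\ref{sec:multi} are a variant of the inequalities that cut off all the vertices of a cube, see \cite{CCH}. In Section~\ref{sec:one} we turn real inequalities into Chv\'atal--Gomory cuts by simultaneous Diophantine approximation, an idea used in \cite{DDV,DS,BP}.

Section~\ref{sec:prelim} collects the facts from Order Theory that we need. We prove Theorem~\ref{th:lower} in Section~\ref{sec:multi}, Theorem~\ref{th:upper} in Section~\ref{sec:upper}, and Theorem~\ref{th:one} in Section~\ref{sec:one}. Section~\ref{sec:upper} does not depend on Section~\ref{sec:multi}.

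\section{Preliminaries on order types}
\label{sec:prelim}

We often use the fact that the convex hull of an integer packing set $S$ is a \emph{downset}: if $x\in\conv(S)$ and $0\le y\le x$, then $y\in\conv(S)$. This holds because setting a coordinate to zero is a linear map that sends $S$ into $S$. We also need the following results.

\begin{lemma}[{\cite[Theorem~1, Sections~2 and~4]{DGLZ}}]
\label{lem:known}
\leavevmode
\begin{enumerate}[\upshape(i)]
\item Every infinite sequence of $d$-tuples of integer packing sets in $\R^n$ has an infinite subsequence that is nondecreasing under inclusion in each of the $d$ components.
\item Each convex hull in the definition of $\A_k(P)$ is a polyhedron, and $\A_k(P)$ is the intersection of finitely many of them.
\end{enumerate}
\end{lemma}

For $V\subseteq\R$, let $\partial V$ be the set of real numbers that are limits of strictly increasing sequences in $V$. Let $\partial^0V=V$ and $\partial^{d+1}V=\partial(\partial^dV)$. The operator $\partial$ preserves inclusions and commutes with finite unions. The next lemma is standard.

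\begin{lemma}
\label{lem:derived}
Let $V\subseteq\R_+$ be well-ordered and let $d\ge0$.
\begin{enumerate}[\upshape(i)]
\item If $\partial^{d+1}V=\emptyset$, then $\ot(V)\le\omega^{d+1}$.
\item If $\partial^{d}V$ is unbounded, then $\ot(V)\ge\omega^{d+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A set of type $\omega^{i+1}$ consists of $\omega$ consecutive blocks of type $\omega^i$, whose suprema strictly increase. By induction, a bounded set $W$ of type $\omega^i$ satisfies $\sup W\in\partial^iW$. In case (i), every initial segment $V\cap[0,R]$ therefore has type less than $\omega^{d+1}$, and the statement follows.

Next, if $v\in\partial^iV$ and $u<v$, then $V\cap(u,v]$ has type at least $\omega^i$. This is clear for $i=0$. For $i>0$, choose $u<v_1<v_2<\dots<v$ with $v_j\in\partial^{i-1}V$, and apply induction to the intervals $(v_j,v_{j+1}]$. The same step, applied to an unbounded increasing sequence in $\partial^dV$, proves (ii).
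\end{proof}

Both of our constructions produce points of $\partial^dV$ as iterated limits.

\begin{lemma}
\label{lem:iterated}
Let $V\subseteq\R$, let $\delta>0$, and let $\varphi:[0,\delta]^d\to\R$ be continuous. Assume that
\begin{enumerate}[\upshape(i)]
\item $\varphi(1/M_1,\dots,1/M_d)\in V$ for all integers with $M_1\ge1/\delta$ and $M_{i+1}\ge2M_i$ for $i<d$;
\item $\varphi(\eps_1,\dots,\eps_i,0,\dots,0)<\varphi(\eps_1,\dots,\eps_{i-1},0,\dots,0)$ for all $i\in[d]$ and $\eps_1,\dots,\eps_i\in(0,\delta]$.
\end{enumerate}
Then $\varphi(0)\in\partial^dV$.
\end{lemma}

\begin{proof}
We show by downward induction on $i$ that $\varphi(1/M_1,\dots,1/M_i,0,\dots,0)\in\partial^{d-i}V$ for all $M_1,\dots,M_i$ as in (i). The case $i=d$ is (i). To pass from $i$ to $i-1$, let $M_i\to\infty$. By (ii), the values converge from strictly below, so they have a strictly increasing subsequence.
\end{proof}

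\section{Multi-row bounds encode matrix games}
\label{sec:multi}

In this section we prove Theorem~\ref{th:lower}. It is convenient to describe examples by strict inequalities.

A \emph{packing system} is a finite list of rational affine functions on $\R^n$, called \emph{rows}, such that the constant terms are positive, the coefficients of the variables are nonpositive, and every variable occurs in some row. An \emph{aggregate} is a convex combination of the rows, given together with its multipliers. It \emph{uses} the rows whose multipliers are positive. For aggregates $g_1,\dots,g_k$, we define the integer packing set
$$
S(g_1,\dots,g_k):=\{x\in\N^n\mid g_j(x)>0,\ \forall j\in[k]\}.
$$
The \emph{strict $k$-closure} of the system is the intersection of the convex hulls of all these sets.

\begin{lemma}
\label{lem:strict}
If $x^*$ maximizes $\one^\transp x$ over the strict $k$-closure of a packing system, then $\one^\transp x^*=v_k(P)$ for some rational packing polytope $P\subseteq\R^n$.
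\end{lemma}

\begin{proof}
For a small rational $\eps>0$, let $P_\eps$ be the packing polytope defined by $x\ge0$ and by $f(x)\ge\eps$ for every row $f$. Up to scaling, its nontrivial aggregated inequalities are $g(x)\ge\eps$, where $g$ is an aggregate. Hence $\A_k(P_\eps)$ is contained in the strict $k$-closure.

Fix a $k$-tuple of aggregates. The point $x^*$ is a convex combination of finitely many points of $\N^n$ at which these aggregates are positive. Thus there are a neighborhood of the tuple and a number $\eps'>0$ such that, for every tuple in the neighborhood, all $k$ aggregates are at least $\eps'$ at the same points. The set of $k$-tuples is compact, so finitely many such neighborhoods cover it. It follows that $x^*\in\A_k(P_\eps)$ for all small $\eps$.
\end{proof}

The \emph{value} of an $r\times r$ matrix $G$ is
$$
\gamma(G):=\min\Big\{\max_{i\in[r]}\,(G\xi)_i\ \Big|\ \xi\in\R^r_+,\ \one^\transp\xi=1\Big\}.
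$$
In the next construction, each row of $G$ yields a cut that is derived from $k$ specific rows of a packing system. We must prevent the aggregates from producing stronger cuts by mixing different rows of $G$. To do so, we place integer points exactly on the boundary of the system, so that they become feasible as soon as rows are mixed.

\begin{lemma}
\label{lem:game}
Let $n,k,r$ be as in Theorem~\ref{th:lower}. Let $G$ be an $r\times r$ matrix with entries $G_{ij}=1/M_{ij}$, where the $M_{ij}$ are positive integers. Then, for every integer $L\ge2n$,
$$
L+\frac{1-\gamma(G)}{2-\gamma(G)}\in V_{n,k}.
$$
\end{lemma}

\begin{proof}
Let $m=2\lceil\log_2n\rceil$ and $p=\lceil\log_2(k-1)\rceil$, so that $n=m+p+1+r$. Since $\binom{m}{m/2}\ge2^{m/2}\ge r$, we can choose distinct sets $I_1,\dots,I_r\subseteq[m]$, each of size $m/2\ge2$.

Choose a rooted tree of depth at most $p$ with exactly $k-1$ leaves, in which every internal node has two children. We identify a leaf $\tau$ with the binary word $\tau_1\cdots\tau_d$ that describes the path to it. Let $\hat\tau\in\{0,1\}^p$ be this word padded with zeros, and for $\eta\in\R^p$ let
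$$
h_\tau(\eta):=\sum_{l\le d:\ \tau_l=1}(1-\eta_l)+\sum_{l\le d:\ \tau_l=0}\eta_l .
$$
We have $h_\tau(\hat\tau)=0$, and $h_{\tau'}(\hat\tau)>0$ for every other leaf $\tau'$. Moreover, for every $\eta\in\Z^p$ some leaf satisfies $h_\tau(\eta)\le0$: starting from the root, take the branch $1$ in step $l$ exactly when $\eta_l\ge1$. We denote by $\tau^0$ the leaf whose padded word is $0$. For $k=2$ we have $p=0$, the only leaf is the empty word, and $h_{\tau^0}=0$.

We split the variables as $x=(y,u,t,z)\in\R^m\times\R^p\times\R\times\R^r$, and we put
$$
q=\one-y,\qquad \eta=u-\one,\qquad s=L-m-t-\one^\transp u.
$$
This change of coordinates preserves the integer lattice, and from now on we write points as $(q,\eta,s,z)$. With $\zeta=\one^\transp z$ and $q(I)=\sum_{l\in I}q_l$, the objective is
$$
\one^\transp x=L+\zeta-s-q([m]).
$$
The condition $x\ge0$ reads $q\le\one$, $\eta\ge-\one$, $s+\one^\transp\eta\le L-m-p$, and $z\ge0$. Since $L-m-p\ge p+1$, it holds for all the points listed in this proof.

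Let $\Pi$ be the product of all the $M_{ij}$, let $N=n+2\Pi$, and choose a rational $\theta\in(0,1)$ with $(m+1)\theta/(1-\theta)\le1/\Pi$. Our rows are
\begin{align*}
E_l&=1+q_l && (l\in[m]),\\
B_i&=1+q(I_i)-(1-\theta)(Gz)_i && (i\in[r]),\\
D&=3+q(I_1)-2\zeta,\\
F_{i\tau}&=2+q(I_i)-2\zeta+Ns+h_\tau(\eta)/N && (i\in[r],\ \tau\text{ a leaf}).
\end{align*}
As functions of $x$ they form a packing system. In particular, the coefficient of each $u_l$ in $F_{i\tau}$ is at most $-N+1/N$. Let $C$ be the strict $k$-closure of this system. We write $\gamma=\gamma(G)\in(0,1]$ and $\nu=(1-\gamma)/(2-\gamma)$.

\begin{claim}
\label{cl:valid}
Every $x\in C$ satisfies $\one^\transp x\le L+\nu$.
\end{claim}

\begin{cpf}
The rows $E_l$ show that $q\ge0$ on $C$. Fix $i\in[r]$, and consider a point of $\N^n$ at which the $k-1$ rows $F_{i\tau}$ are positive. Choosing a leaf with $h_\tau(\eta)\le0$, we obtain
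\begin{equation}
\label{eq:F}
2\zeta\le1+q(I_i)+Ns.
\end{equation}
Since $q(I_i)\le m$ and $N>m+1$, this implies $s\ge0$. We now add one more row, in two different ways.

Suppose that $i=1$ and $D>0$. Using \eqref{eq:F} if $s=0$, and $D\ge1$ if $s\ge1$, we get
\begin{equation}
\label{eq:cut1}
2\zeta\le1+s+q(I_1).
\end{equation}
Suppose instead that $B_i>0$. Then $q(I_i)\ge0$, and $(Gz)_i<1+q(I_i)+1/\Pi$ by the choice of $\theta$. As $(Gz)_i$ is a multiple of $1/\Pi$, we have $(Gz)_i\le1+q(I_i)$. If $s=0$, then \eqref{eq:F} gives the better bound $(Gz)_i\le\zeta\le\lfloor(1+q(I_i))/2\rfloor\le q(I_i)$. Hence, for every $s$,
\begin{equation}
\label{eq:cut2}
(Gz)_i\le s+q(I_i).
\end{equation}

Each of \eqref{eq:cut1} and \eqref{eq:cut2} was derived from $k$ rows, so they are valid for $C$. With $\sigma=s+q([m])$, every point of $C$ thus satisfies $2\zeta-\sigma\le1$ and $\gamma\zeta-\sigma\le0$. Adding these inequalities with weights $\nu$ and $1/(2-\gamma)$ gives $\zeta-\sigma\le\nu$.
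\end{cpf}

Let $\xi$ attain the minimum in the definition of $\gamma$, and define
$$
x^*=(0,0,s^*,z^*),\qquad s^*=\frac{\gamma}{2-\gamma},\qquad z^*=\frac{\xi}{2-\gamma}.
$$
The objective value of $x^*$ is $L+\nu$.

\begin{claim}
\label{cl:member}
The point $x^*$ belongs to $C$.
\end{claim}

\begin{cpf}
Fix $k$ aggregates, and let $S$ be the set of points of $\N^n$ at which they are all positive. All rows are positive at $(0,0,0,0)$ and at $(0,0,1,e_j)$ for $j\in[r]$, so these points are in $S$.

Call a pair $(q,\eta)$ \emph{good} if $S$ contains $(-q,-\eta,0,0)$ and all the points $(q,\eta,0,e_j)$ for $j\in[r]$. We have $s^*+2\nu=1$ and $s^*+\nu=1/(2-\gamma)$. Hence a good pair gives
$$
x^*=\sum_{j\in[r]}\xi_j\Big(s^*(0,0,1,e_j)+\nu\,(q,\eta,0,e_j)+\nu\,(-q,-\eta,0,0)\Big)\in\conv(S).
$$
We may therefore assume that no pair is good.

Consider the pair $(0,\hat\tau)$ for a leaf $\tau$. All rows are positive at $(0,-\hat\tau,0,0)$, because $N>p$. At $(0,\hat\tau,0,e_j)$, the rows $F_{1\tau},\dots,F_{r\tau}$ vanish and all other rows are positive. Since the pair is not good, one of the aggregates, say $g_\tau$, uses only rows among $F_{1\tau},\dots,F_{r\tau}$. This accounts for $k-1$ aggregates. Let $g$ be the remaining one, and fix $i\in[r]$ such that $g_{\tau^0}$ uses $F_{i\tau^0}$.

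We show that either $g$ uses only $F$-rows, or $g=B_i$. Suppose that $g$ uses a row that is not an $F$-row, and consider the pair $(e_l,0)$ for some $l\in I_i$. At $(e_l,0,0,e_j)$, the rows $F_{i'\tau^0}$ with $l\notin I_{i'}$ vanish and all other rows are positive. Each of the $k$ aggregates uses a positive row, so these points are in $S$. Since the pair is not good, $(-e_l,0,0,0)\notin S$. At this point, $E_l$ and the rows $B_{i'}$ with $l\in I_{i'}$ vanish, and all other rows are positive. Hence $g$ uses only these vanishing rows. This holds for every $l\in I_i$. Since $|I_i|\ge2$ and no other set $I_{i'}$ contains $I_i$, we obtain $g=B_i$.

In both cases $S$ contains the points $(0,0,1,M_{ij}e_j)$ for $j\in[r]$, because $B_i$ and all the $F$-rows are positive there. Give these points the weights $z^*_j/M_{ij}$. The weights sum to $(Gz^*)_i\le s^*\le1$, and we put the remaining weight on $(0,0,0,0)$. This shows that $(0,0,(Gz^*)_i,z^*)\in\conv(S)$. The point $x^*$ is obtained from it by decreasing the variable $t$, so $x^*\in\conv(S)$.
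\end{cpf}

The lemma follows from Claims~\ref{cl:valid} and~\ref{cl:member} and Lemma~\ref{lem:strict}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Consider the $r\times r$ matrices $G$ with unit diagonal and off-diagonal entries in $[0,\delta]$. If $\delta>0$ is small, then $G$ is invertible and the vectors $G^{-1}\one$ and $\one^\transp G^{-1}$ are positive. After scaling, they are optimal solutions of the linear program defining $\gamma(G)$ and of its dual. Hence $1/\gamma(G)=\one^\transp G^{-1}\one$. The derivative of this expression with respect to $G_{ij}$ is $-(\one^\transp G^{-1})_i(G^{-1}\one)_j<0$.

Thus $L+(1-\gamma(G))/(2-\gamma(G))$ is continuous and strictly decreasing in each of the $r^2-r$ off-diagonal entries. The identity matrix has value $1/r$. By Lemmas~\ref{lem:iterated} and~\ref{lem:game},
$$
L+\frac{r-1}{2r-1}\in\partial^{\,r^2-r}V_{n,k}\qquad\text{for every integer }L\ge2n.
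$$
Since $V_{n,k}$ is well-ordered by Theorem~\ref{th:upper}, the result follows from Lemma~\ref{lem:derived}(ii).
\end{proof}

\section{Well-ordering of the $k$-aggregation bounds}
\label{sec:upper}

In this section we prove Theorem~\ref{th:upper}. For a nonempty integer packing set $S$, let $\overline S$ be its closed convex hull, and let $b(S)$ be the number of coordinates that are bounded on $S$. Let $I$ be the set of these coordinates and let $S_I$ be the projection of $S$ onto them. Then $S_I$ is finite and
\begin{equation}
\label{eq:cylinder}
\overline S=\conv(S_I)\times\R_+^{[n]\setminus I}.
\end{equation}
Indeed, for $j\notin I$ the set $S$ contains $\N e_j$, so $e_j$ is a recession direction of $\overline S$.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
For an $n$-tuple of nonempty integer packing sets in $\R^n$, let
$$
\Phi(S_1,\dots,S_n):=\sup\{\one^\transp x\mid x\in\overline{S_1}\cap\dots\cap\overline{S_n}\}.
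$$
The \emph{weight} of the tuple is $\sum_{i}\max\{b(S_i)-1,0\}$, which is at most $n^2-n$. Let $W_d$ be the set of finite values of $\Phi$ on tuples of weight at most $d$. In particular, $W_{-1}=\emptyset$.

By Lemma~\ref{lem:known}(ii), $\A_k(P)$ is a finite intersection of polyhedra of the form $\overline S$. If $v_k(P)$ is finite, then by linear programming duality the inequality $\one^\transp x\le v_k(P)$ follows from at most $n$ of their defining inequalities. Hence $V_{n,k}\subseteq W_{n^2-n}$. Since $\Phi$ is monotone, Lemma~\ref{lem:known}(i) shows that $W_{n^2-n}$ is well-ordered. By Lemma~\ref{lem:derived}(i), it remains to prove that $\partial W_d\subseteq W_{d-1}$ for all $d\ge0$.

Consider tuples $(S_1^h,\dots,S_n^h)$ of weight at most $d$ whose values strictly increase to $v\in\R$ as $h\to\infty$. Passing to a subsequence, we may assume that each $S_i^h$ is nondecreasing in $h$, and that its set of bounded coordinates does not depend on $h$. Let $S_i=\bigcup_hS_i^h$ and $T=\overline{S_1}\cap\dots\cap\overline{S_n}$.

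Let $x\in T$ and $\theta\in(0,1)$. Each $\conv(S_i)$ contains a point that is componentwise at least $\theta x$, so $\theta x\in\conv(S_i^h)$ for large $h$. It follows that $\Phi(S_1,\dots,S_n)=v$. In particular, $T$ is bounded.

Suppose that the weight of $(S_1,\dots,S_n)$ is not smaller than the weight of the tuples in the sequence. Then, for each $i$, either $b(S_i)=b(S_i^h)$, or $b(S_i)=0$ and $b(S_i^h)=1$. In the first case, \eqref{eq:cylinder} gives $\overline{S_i^h}=\overline{S_i}$ for large $h$. In the second case, $\overline{S_i^h}=\{x\in\R^n_+\mid x_j\le M_h\}$ for some $j$, with $M_h\to\infty$. In both cases $T\subseteq\overline{S_i^h}$ for large $h$. Thus the value $v$ is attained in the sequence, a contradiction. We conclude that $v\in W_{d-1}$.
\end{proof}

\section{The exact order type for one row}
\label{sec:one}

In this section we prove Theorem~\ref{th:one}. We begin with the construction.

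\begin{lemma}
\label{lem:onelower}
If $n\ge3$, then $nL\in\partial^nV_{n,1}$ for every integer $L\ge2$.
\end{lemma}

\begin{proof}
Let $\delta>0$ be small in terms of $n$, let $M_1,\dots,M_n$ be as in Lemma~\ref{lem:iterated}(i), and put $\eps_j=1/M_j$. We write points in the coordinates $t=L\one-x$, and we consider the packing system
$$
f_2=1+M_2(t_1+2t_2)+t_2+t_3,\qquad f_j=t_1+t_2+M_jt_j\quad(j\in[n],\ j\ne2).
$$
The rows have integer coefficients, so $f_1,\dots,f_n\ge1$ on the strict $1$-closure $C$. These inequalities are all tight at the point $t^*$ given by
$$
t^*_2=-\frac{\kappa}{1+\eps_1-\kappa},\qquad t^*_j=\frac{\eps_j}{1+\eps_1-\kappa}\quad(j\ne2),\qquad\text{where }\ \kappa=\frac{\eps_1+\eps_2\eps_3}{2+\eps_2}.
$$
As $\delta\to0$, the gradients of the functions $\eps_jf_j$ with respect to $t$ tend to the basis $e_1,e_1+2e_2,e_3,\dots,e_n$, in which $\one$ has positive coefficients. Hence, for small $\delta$, the inequality $\one^\transp t\ge\one^\transp t^*$ is valid for $C$.

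We show that $t^*\in C$. Note that $t^*$ is close to $0$, that $t^*_2<0$, and that $t_1^*+2t_2^*\ge0$ because $\eps_1\ge2\eps_3$. Let $g=\sum_j\lambda_jf_j$ be an aggregate. Since $\conv(S(g))$ is a downset in the coordinates $x$, it suffices to find in it a point $t\le t^*$. All the points below satisfy $x\ge0$, because $L\ge2$.

If $0<\lambda_2<1$, then $g$ is positive at $0$ and at $2e_1-e_2$. We take $t=|t_2^*|(2e_1-e_2)$.

If $\lambda_2=1$, then $g=1$ at the points $2e_1-e_2+e_3$, $e_1-M_2e_3$ and $0$. Give the first two the weights $|t_2^*|$ and $t_1^*+2t_2^*$, and put the remaining weight on $0$. The resulting point $t$ agrees with $t^*$ in the first two coordinates, and also in the third one because $g(t)=g(t^*)$. Its other coordinates are zero, so $t\le t^*$.

If $\lambda_2=0$, then $g=t_2+\sum_{j\ne2}\alpha_jt_j$ with all $\alpha_j\ge0$. This function is positive at $e_2$ and at the points $e_j+(1-\lceil\alpha_j\rceil)e_2$ for $j\neq2$. Give the latter points the weights $t_j^*$, and put the remaining weight on $e_2$. The resulting point has $t_j=t^*_j$ for $j\ne2$, and $t_2\le1-\sum_{j\ne2}\alpha_jt_j^*=t_2^*$.

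By Lemma~\ref{lem:strict}, we conclude that $nL-\psi(\eps_1,\dots,\eps_n)\in V_{n,1}$, where
$$
\psi(\eps_1,\dots,\eps_n):=\one^\transp t^*=\frac{\eps_1-\kappa+\eps_3+\dots+\eps_n}{1+\eps_1-\kappa}.
$$
The function $\psi$ is continuous on $[0,\delta]^n$, and $\psi(0)=0$. Now make $\eps_1,\dots,\eps_n$ positive one at a time, in this order. The first two steps increase $\eps_1-\kappa$, and hence $\psi$. The third step increases the numerator and decreases the denominator. Each later step increases the numerator only. Thus Lemma~\ref{lem:iterated} applies to $nL-\psi$.
\end{proof}

For the upper bound, we show that each strictly increasing limit forces the optimal point into one of finitely many subspaces of smaller dimension.

An affine function is \emph{integral} if all its coefficients, including the constant term, are integers. For a nonempty compact convex set $K$, let $K'$ be the set of points $y$ such that $\ell(y)\ge0$ for every integral affine function $\ell$ with $\ell>-1$ on $K$. This is the Chv\'atal--Gomory closure of $K$. For an affine subspace $H$ and $x\in H$, let $B_H(x,\rho)$ be the closed Euclidean ball in $H$ with center $x$ and radius $\rho$. We fix a positive integer $R$.

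\begin{lemma}
\label{lem:ball}
For every rational affine subspace $H\subseteq\R^n$ there is a finite family $\mathcal E(H)$ of proper rational affine subspaces of $H$ with the following property. If $x\in H\cap[0,R]^n$ lies in no member of $\mathcal E(H)$, then there is $\rho>0$ such that, for every nonempty compact convex set $K\subseteq[0,R]^n$,
$$
K'\cap B_H(x,\rho)\ne\emptyset\quad\Longrightarrow\quad B_H(x,\rho)\subseteq K.
$$
\end{lemma}

\begin{proof}
We may assume that $H$ meets $[0,R]^n$. For an affine function $w$, let $\|w\|$ be the maximum of $|w|$ on $[-1,R+1]^n$, and let $\|w\|_H$ be its maximum on $H\cap[-1,R+1]^n$. The latter is a norm on the restrictions to $H$. By Dirichlet's theorem on simultaneous approximation, for every $\eps>0$ there is a number $Q(\eps)$ such that every $w$ admits an integer $1\le q\le Q(\eps)$ and an integral affine function $\ell$ with $\|\ell-qw\|\le\eps$.

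Let $Q_1=Q(1/4)$. Let $\mathcal L$ be the set of nonzero restrictions to $H$ of integral affine functions $\ell$ with $\|\ell\|_H\le Q_1+1$. This set is finite, since the values of such functions at a rational affine basis of $H$ are bounded and have bounded denominators. Let $\mathcal E(H)$ consist of the nonempty zero sets of the members of $\mathcal L$.

Given $x$ as in the statement, choose $\delta\in(0,1]$ with $|\ell(x)|\ge2\delta$ for all $\ell\in\mathcal L$, and let $Q_2=Q(\delta/2)$. Choose a positive $\rho<\delta/(4Q_1Q_2)$ such that $|\ell|\ge\delta$ on $B_H(x,\rho)$ for all $\ell\in\mathcal L$.

Suppose that $y,p\in B_H(x,\rho)$ satisfy $y\in K'$ and $p\notin K$. Choose an affine function $w$ with $w\ge0$ on $K$, $w(p)<0$ and $\|w\|_H=1$. Since $|w|\le1$ on $B_H(x,1)$, the function $w$ is $1$-Lipschitz on $H$, and so $w(y)\le2\rho$. Applying Dirichlet's theorem first to $w$ and then to $q_1w$, we find positive integers $q_1\le Q_1$, $q_2\le Q_2$ and integral affine functions $\ell_1,\ell_2$ with
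$$
\|\ell_1-q_1w\|\le1/4,\qquad\|\ell_2-q_2q_1w\|\le\delta/2.
$$
Both $\ell_1$ and $\ell_2-\ell_1$ are at least $-3/4$ on $K$, so both are nonnegative at $y$. Moreover, $3/4\le\|\ell_1\|_H\le Q_1+1$, so the restriction of $\ell_1$ belongs to $\mathcal L$. We obtain the contradiction
\[
\delta\le\ell_1(y)\le\ell_2(y)\le2\rho Q_1Q_2+\delta/2<\delta.\qedhere
\]
\end{proof}

Consider the packing polytopes $P$ with $\{e_1,\dots,e_n\}\subseteq P\subseteq[0,R]^n$. Let $X$ be the topological closure of the set of all points that maximize $\one^\transp x$ over $\A_1(P)$ for some such $P$. It is a compact subset of $[0,R]^n$. The next lemma describes what remains of optimality after passing to the limit.

\begin{lemma}
\label{lem:limit}
Let $y\in X$, and let $x\in\R^n_+$ satisfy $\one^\transp x>\one^\transp y$. Then there are a nonempty compact convex set $K\subseteq[0,R]^n$, an affine function $w(z)=\beta-a^\transp z$ with $a\ge0$, and an integer packing set $S$ such that:
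\begin{enumerate}[\upshape(i)]
\item $y\in K'$, and $w\ge0$ on $K$;
\item $w\ge0$ on $S$, and $S$ contains every $z\in\N^n$ with $w(z)>0$;
\item $S+e_j\subseteq S$ whenever $a_j=0$;
\item $y\in\conv(S)$ and $x\notin\conv(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose polytopes $P_h$ as above, with optimal points $y^h\to y$. By the Blaschke selection theorem, we may assume that $P_h$ converges to a compact convex set $K$ in the Hausdorff metric. Let $\ell$ be an integral affine function with $\ell>-1$ on $K$. Then $\ell>-1$ on $P_h$ for large $h$. By Farkas' lemma, this inequality is implied on $\R^n_+$ by an aggregated inequality of $P_h$. Hence $\ell\ge0$ on $\A_1(P_h)$, and so $\ell(y)\ge0$. This shows that $y\in K'$.

Fix $\theta\in(0,1)$ with $\theta\one^\transp x>\one^\transp y$. For large $h$ we have $\theta x\notin\A_1(P_h)$. Thus $P_h$ has an aggregated inequality $(a^h)^\transp z\le\beta_h$ whose set $S_h$ of solutions in $\N^n$ satisfies $\theta x\notin\conv(S_h)$. We scale it so that the largest entry of $a^h$ is $1$. Then $\beta_h\ge1$ because $P_h$ contains the unit vectors, and $\beta_h\le\one^\transp\lceil x\rceil$ because $\lceil x\rceil\notin S_h$. We may therefore assume that $(a^h,\beta_h)\to(a,\beta)$. This defines $w$, and (i) holds.

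Let $I$ be the support of $a$, let $J=[n]\setminus I$, and write $z=(z_I,z_J)$. For large $h$, the sets $\{z\in S_h\mid z_J=0\}$ lie in a common bounded set. We may thus assume that they are all equal to one finite set $T$. Define $S=\{z\in\N^n\mid(z_I,0)\in T\}$. Property (iii) is clear, and (ii) follows by letting $h\to\infty$. The set $\conv(S)$ is closed and contains every $\conv(S_h)$, so it contains $y$.

Finally, suppose that $x\in\conv(S)$. Then $(x_I,0)\in\conv(T)\subseteq\conv(S_h)$. Since $a^h_J\to0$ and $\beta_h\ge1$, the point $(0,\theta x_J/(1-\theta))$ also lies in $\conv(S_h)$ for large $h$. But $\theta x$ is a convex combination of these two points, a contradiction.
\end{proof}

For an affine subspace $H$, let $V(H):=\{\one^\transp y\mid y\in X\cap H\}$.

\begin{lemma}
\label{lem:drop}
For every rational affine subspace $H$, we have $\partial V(H)\subseteq\bigcup_{H'\in\mathcal E(H)}V(H')$.
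\end{lemma}

\begin{proof}
Let $y^1,y^2,\ldots\in X\cap H$ have strictly increasing objective values. By compactness, we may assume that $y^h\to x\in X\cap H$. It suffices to show that $x$ lies in a member of $\mathcal E(H)$. Suppose that it does not, and let $\rho$ be given by Lemma~\ref{lem:ball}. Let $K_h$, $w_h(z)=\beta_h-(a^h)^\transp z$ and $S_h$ be given by Lemma~\ref{lem:limit} for $y^h$ and $x$.

By Carath\'eodory's theorem, we can write $y^h$ as a convex combination $\sum_{i=1}^{d}\mu_i^hp_i^h$, with $d\le n+1$, $\mu_i^h>0$ and $p^h_i\in S_h$. We pass to a subsequence, again indexed by $h=1,2,\dots$, with the following properties:
\begin{itemize}
\item all the points $y^h$ lie in $B_H(x,\rho)$;
\item $d$ does not depend on $h$, and $\mu_i^h\to\mu_i$ for every $i\in[d]$;
\item every coordinate of every $p_i^h$ is either constant or increases to infinity.
\end{itemize}
Let $J$ be the set of coordinates that tend to infinity for at least one $i$, and let $I=[n]\setminus J$. Let $u_i$ be obtained from $p_i^h$ by setting the coordinates in $J$ to zero. The point $u_i$ does not depend on $h$, it belongs to every $S_h$, and
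\begin{equation}
\label{eq:comb}
(x_I,0)=\sum_{i\in[d]}\mu_iu_i.
\end{equation}
Since $x\notin\conv(S_h)$, the set $J$ is nonempty. Define
$$
\alpha_h=\max_{j\in J}a^h_j,\qquad \Lambda_h=\min_{j\in J}\sum_{i\in[d]}\mu_i^1(p_i^h-p_i^1)_j,
$$
and note that $\Lambda_h\to\infty$. Using $w_h(p_i^h)\ge0$ and $p_i^h\ge p_i^1$, we obtain
$$
w_h(y^1)=\sum_{i\in[d]}\mu_i^1w_h(p_i^1)\ge\sum_{i\in[d]}\mu_i^1(a^h)^\transp(p_i^h-p_i^1)\ge\alpha_h\Lambda_h.
$$
Since $y^h\in K_h'$, Lemma~\ref{lem:ball} shows that $K_h$ contains $2x-y^1$. Hence $w_h(2x-y^1)\ge0$, and so
$$
\sum_{i\in[d]}\mu_iw_h(u_i)=w_h(x_I,0)\ge w_h(x)\ge\tfrac12w_h(y^1)\ge\tfrac12\alpha_h\Lambda_h.
$$

Fix an integer $N$ such that $N\mu_i\ge R$ whenever $\mu_i>0$, and then fix $h$ with $\Lambda_h>2nN$. Some index $i$ with $\mu_i>0$ satisfies $w_h(u_i)\ge\alpha_h\Lambda_h/2$. The point $u_i+N\sum_{j\in J}e_j$ belongs to $S_h$, by Lemma~\ref{lem:limit}(ii) if $\alpha_h>0$, and by Lemma~\ref{lem:limit}(iii) if $\alpha_h=0$. Substituting this point for $u_i$ in \eqref{eq:comb}, we get a point of $\conv(S_h)$ that is componentwise at least $x$. Thus $x\in\conv(S_h)$, a contradiction.
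\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}]
If $H$ is a single point, then $\partial V(H)=\emptyset$. By Lemma~\ref{lem:drop} and induction, $\partial^{d+1}V(H)=\emptyset$ for every rational affine subspace $H$ of dimension $d$. In particular, $\partial^{n+1}V(\R^n)=\emptyset$.

Let $U_n$ be the set of finite bounds $v_1(P)$ of packing polyhedra $P\subseteq\R^n$ that contain all the unit vectors. If $v_1(P)<R$, then $P$ contains none of the integer points $Re_j$, so $P\subseteq[0,R]^n$. Hence $U_n\cap[0,R)\subseteq V(\R^n)$, and $\partial^{n+1}U_n$ has no element smaller than $R$. As $R$ was arbitrary, $\partial^{n+1}U_n=\emptyset$.

If $e_j\notin P$, then some row of $Ax\le b$ forces $x_j=0$ on its solutions in $\N^n$. In this case $\A_1(P)$ lies in the hyperplane $x_j=0$, and deleting column $j$ from $A$ does not change the bound. Therefore $V_{n,1}\subseteq\{0\}\cup U_1\cup\dots\cup U_n$, and so $\partial^{n+1}V_{n,1}=\emptyset$. Theorem~\ref{th:upper} and Lemma~\ref{lem:derived}(i) give $\ot(V_{n,1})\le\omega^{n+1}$. For $n\ge3$, the reverse inequality follows from Lemma~\ref{lem:onelower} and Lemma~\ref{lem:derived}(ii).
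\end{proof}

\begin{thebibliography}{99}

\bibitem{AP}
M.~Aschenbrenner and W.~Y.~Pong.
Orderings of monomial ideals.
\emph{Fundamenta Mathematicae}, 181:27--74, 2004.

\bibitem{BDDMP}
M.~Bodur, A.~Del Pia, S.~S.~Dey, M.~Molinaro, and S.~Pokutta.
Aggregation-based cutting-planes for packing and covering integer programs.
\emph{Mathematical Programming}, 171:331--359, 2018.

\bibitem{BP}
G.~Braun and S.~Pokutta.
A short proof for the polyhedrality of the Chv\'atal--Gomory closure of a compact convex set.
arXiv:1207.4884, 2012.

\bibitem{CCH}
V.~Chv\'atal, W.~Cook, and M.~Hartmann.
On cutting-plane proofs in combinatorial optimization.
\emph{Linear Algebra and its Applications}, 114/115:455--499, 1989.

\bibitem{DDV}
D.~Dadush, S.~S.~Dey, and J.~P.~Vielma.
On the Chv\'atal--Gomory closure of a compact convex set.
arXiv:1011.1710, 2010.

\bibitem{DGLZ}
A.~Del Pia, D.~Gijswijt, J.~Linderoth, and H.~Zhu.
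Integer packing sets form a well-quasi-ordering.
arXiv:1911.12841, 2019.

\bibitem{Doi}
J.-P.~Doignon.
Convexity in cristallographical lattices.
\emph{Journal of Geometry}, 3:71--85, 1973.

\bibitem{DS}
J.~Dunkel and A.~S.~Schulz.
The Gomory--Chv\'atal closure of a nonrational polytope is a rational polytope.
\emph{Mathematics of Operations Research}, 38:63--91, 2013.

\bibitem{HMX}
C.~D.~Hacon, J.~McKernan, and C.~Xu.
ACC for log canonical thresholds.
\emph{Annals of Mathematics}, 180:523--571, 2014.

\bibitem{Mac}
D.~Maclagan.
Antichains of monomial ideals are finite.
\emph{Proceedings of the American Mathematical Society}, 129:1609--1615, 2001.

\bibitem{PPP}
K.~Pashkovich, L.~Poirrier, and H.~Pulyassary.
The aggregation closure is polyhedral for packing and covering integer programs.
arXiv:1910.03404, 2019.

\bibitem{Zhu}
H.~Zhu.
The $k$-aggregation closure for covering sets.
arXiv:1911.12943, 2019.

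\end{thebibliography}

\end{document}
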